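\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{algorithm}{Algorithm}

\def\bR{\mathbf{R}}
\def\bE{\mathbf{E}}
\def\INC{\mathbf{INC}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\e{\varepsilon}
\def\qed{\hfill$\Box$}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Limits of performance of matching pursuit with arbitrary bounded contrasts for incoherent sensing matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
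\maketitle

\begin{abstract}
We determine how accurately a signal can be recovered from linear measurements in $T$ steps of matching pursuit. The contrast matrices and shrinkage rules may depend on the sensing matrix in any way, provided that their norms and Lipschitz constants stay bounded. We assume that $T$ is fixed as the dimension grows, that the signal has bounded i.i.d.\ entries, that the noise is Gaussian or absent, and that the sensing matrix satisfies a verifiable incoherence condition. For tight frames with columns of equal norm, the condition asks only that the mutual incoherence tend to zero. We show that the least asymptotic mean squared error is given by a scalar recursion and is attained by Bayesian orthogonal approximate message passing. The lower bound holds for all networks with $T$ Lipschitz nonlinear layers, linear width and weight matrices of bounded spectral norm. In the noiseless case it implies that every additional layer strictly lowers the best error, and it limits the rate at which such routines can recover all sparse nonnegative signals.
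\end{abstract}

\section{Introduction}

Fast iterative routines are the usual practical substitute for $\ell_1$-minimization in Compressed Sensing, and their cost is governed by the number of steps they make. We consider the problem of recovering a signal $w\in\bR^n$ from the observation
\begin{equation}\label{obs}
y=Aw+\sigma\xi,
\end{equation}
where $A$ is a known $m\times n$ matrix, $\xi$ is standard Gaussian noise and $\sigma\geq0$. The main example is a sparse signal with nonnegative entries.

Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski \cite{JKN} observed that an $m\times n$ matrix $Y$ which makes all entries of $I-Y^\top A$ small serves two purposes. It certifies $\ell_1$-recovery of sparse signals with sign restrictions, and it drives a non-Euclidean matching pursuit
\begin{equation}\label{nemp}
v^t=v^{t-1}+\phi_t\big(Y^\top(y-Av^{t-1})\big),
\end{equation}
where $\phi_t$ is a coordinatewise shrinkage. We call $Y$ a {\em contrast matrix}. They also proved that their certificates stop at sparsity $O(\sqrt m)$ once $n$ exceeds a fixed multiple of $m$. That limit concerns the certificates, and does not say what the iteration can achieve. The contrast is computed off line, it has $mn$ free entries, and it could be changed from step to step. This leads to the following question.
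\begin{quotation}
\noindent{\em Suppose that the contrasts and the shrinkage rules are tuned to the given matrix $A$, with no limit on the effort spent. What is the least recovery error that can be reached in $T$ steps?}
\end{quotation}

The same question arises for unrolled networks, whose weights are fitted to $A$ by training \cite{GL}. In \cite{LCWY} the weights are found by minimizing the entries of $I-Y^\top A$, and the convergence rate is bounded from below for soft thresholding which makes no false selections. Borgerding, Schniter and Rangan \cite{BSR} trained a network modelled on vector approximate message passing (VAMP) and found that training essentially reproduces the parameters prescribed by the Bayesian version of that algorithm.

The asymptotic error of VAMP, also known as orthogonal AMP \cite{MP}, was established for rotationally invariant random matrices in \cite{RSF,Tak}. Results of this kind were extended to much less random matrices in \cite{DLS,DSL,WZF}, and to certain delocalized deterministic matrices in \cite{GJKP}. The closest setting to ours is that of \cite{DSL}, where the powers of $A^\top A$ are within $n^{-1/2+o(1)}$, entry by entry, of multiples of the identity, and the columns receive independent random signs.

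On the side of lower bounds, Celentano, Montanari and Wu \cite{CMW} proved that for Gaussian designs Bayesian AMP is optimal, iteration by iteration, among methods which multiply vectors by $A$ and $A^\top$; see also \cite{MW}. For spiked matrix models, Dudeja, Liu and Ma \cite{DLM} allow multiplication by spectral functions of the data matrix. These arguments rely on the method seeing the random matrix only through a few such products. They do not cover a contrast computed from all entries of $A$, for instance by Linear Programming or by training. To our knowledge, no exact lower bound was known in that case, even for Gaussian $A$.

Our results are asymptotic in $n$, for a fixed number of steps and fixed bounds on norms and Lipschitz constants. They hold under a deterministic incoherence condition on $A$, stated in Section \ref{sec:setup}, and can be summarized in three items.
\begin{enumerate}
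\item In Section \ref{sec:alg} we recall Bayesian orthogonal AMP, written as a matching pursuit. For signals with bounded i.i.d.\ entries, we prove that its error after $T$ steps converges to the value $\cE_T$ given by the usual scalar recursion. The algorithm and the recursion are known. The point here is that no randomness in $A$, no symmetry of the signal and no rate of decay of the incoherence are needed.
\item Our main result, in Section \ref{sec:limits}, is that for such signals no choice of bounded contrasts and Lipschitz shrinkage rules has error below $\cE_T$. The same is true for all networks with $T$ nonlinear layers, linear width and weights of bounded spectral norm. Moreover, a network whose error is close to $\cE_T$ computes nearly the same function as the pursuit.
\item In Section \ref{sec:sparse} we treat noiseless observations. We show that $\cE_T$ is strictly decreasing and find when it tends to zero. For nonnegative signals it does so geometrically throughout the Donoho--Tanner region. We also show that, when $s$ and $m$ are proportional to $n$, the worst-case squared error over $s$-sparse signals in $[0,1]^n$ cannot decay faster than by the factor $\frac sm\cdot\frac{n-m}{n-s}$ per step.
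\end{enumerate}

\section{Verifiable incoherence condition and $T$-step recovery routines}\label{sec:setup}

We consider sequences of problems with $n\to\infty$ and usually omit the index $n$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $|X|_\infty$ for the largest magnitude of an entry of $X$. The matrix $A$ is deterministic and has full row rank.

Let $\Lambda\subset[0,\infty)$ be compact and let $\varrho$ be a probability measure on $\Lambda$ with $\varrho(\{0\})<1$. Our condition on the sensing matrices is the following.
\begin{quote}
$\INC(\Lambda,\varrho)$: {\sl The eigenvalues of $A^\top A$ lie in $\Lambda$, and for every integer $k\geq1$
\begin{equation}\label{inc}
\Big|(A^\top A)^k-\Big(\int\lambda^k\,d\varrho(\lambda)\Big)I\Big|_\infty\to0 .
\end{equation}
When $\sigma=0$, we require in addition that $0$ be an isolated point of $\Lambda$ and that $\varrho(\{0\})>0$.}
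\end{quote}
In the noiseless case we set $\delta=1-\varrho(\{0\})=\lim m/n$.

\paragraph{Examples.} Let $m/n\to\delta\in(0,1)$. If $A$ has orthonormal rows, then $A^\top A$ is a projector and the condition reduces to
\[
|I-Y^\top A|_\infty\to0\quad\mbox{for }Y=\delta^{-1}A .
\]
This is the entrywise condition of \cite[Section 8]{JKN} for one explicit contrast, with a tolerance that may decay arbitrarily slowly. If the columns also have equal norms, it says that the mutual incoherence tends to zero. By Hoeffding's inequality it holds almost surely when $A$ consists of $m$ random rows of an orthogonal matrix with entries $O(n^{-1/2})$, such as a normalized Hadamard or real Fourier matrix.

Matrices with independent $\mathcal N(0,1/m)$ entries also satisfy $\INC$ almost surely, for large $n$, with $\varrho$ the Marchenko--Pastur law. Their nonzero singular values stay away from $0$ and $\infty$, and (\ref{inc}) follows from rotational invariance and concentration on the sphere.

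\paragraph{Recovery routines.} Let $T\geq0$ and $K\geq1$ be integers. The class $\cF(T,K)$ consists of the maps $F:\bR^m\to\bR^n$ computed as follows. Start with $h^0=y$. For $t=1,...,T$ form a vector $h^t$ of dimension at most $Kn$ with the entries
\begin{equation}\label{net}
h^t_j=\phi_{tj}\big([X_{t1}h^{<t}]_j,...,[X_{tK}h^{<t}]_j\big),\qquad h^{<t}=[h^0;...;h^{t-1}],
\end{equation}
and output $F(y)=X[h^0;...;h^T]+b$. The functions $\phi_{tj}:\bR^K\to\bR$ are $K$-Lipschitz, and the matrices $X_{tk}$ and $X$ have norm at most $K$. Apart from this, all these data are arbitrary and may depend on $A$, on $\sigma$ and on the distribution of the signal.

For $K$ large enough, $\cF(T,K)$ contains $T$ steps of (\ref{nemp}) with any contrasts $Y_1,...,Y_T$ of bounded norm and thresholds fixed in advance. It also contains the versions in which each coordinate uses its whole history, as in methods with momentum, and ReLU networks of linear width with $T$ hidden layers, bounded weights and skip connections.

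\paragraph{Signals.} Unless stated otherwise, the entries of $w$ are independent of each other and of $\xi$. Their common distribution $\Pi$ has bounded support, is not a point mass, and does not depend on $n$; neither does $\sigma$. Sparsity and sign restrictions correspond to an atom of $\Pi$ at $0$ and to $\Pi$ being supported on $[0,\infty)$. We set
\[
\Risk(F)=n^{-1}\bE\|F(y)-w\|^2 .
\]

\section{Matching pursuit algorithm}\label{sec:alg}

Let $R=W+Z$, where $W\sim\Pi$ and $Z\sim\mathcal N(0,\gamma)$ are independent and $\gamma>0$. Let $\ell_\gamma$ be the logarithmic derivative of the density of $R$, let $\cI(\gamma)=\bE\ell_\gamma(R)^2$, and let $\mmse(\gamma)=\bE\Var(W|R)$. Define
\[
f_\gamma(r)=r+\frac{\ell_\gamma(r)}{\cI(\gamma)},\qquad \cV(\gamma)=\frac1{\cI(\gamma)}-\gamma .
\]
The standard identities $\bE[Z|R]=-\gamma\ell_\gamma(R)$ and $\bE\ell_\gamma'(R)=-\cI(\gamma)$ give
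\begin{equation}\label{scalar}
\bE[W-f_\gamma(R)]=0,\quad \bE f_\gamma'(R)=0,\quad
\bE[W-f_\gamma(R)]^2=\cV(\gamma)=\Big(\frac1{\mmse(\gamma)}-\frac1\gamma\Big)^{-1}>0 .
\end{equation}
The function $f_\gamma$ is a linear combination of $r$ and $\bE[W|R=r]$. The derivatives of the latter are multiples of conditional cumulants of $W$, so every derivative of $f_\gamma$ of positive order is bounded.

With the convention $0/0=0$, put $u_0=\Var W$ and
\begin{equation}\label{rec}
\gamma_t=\Big(\int\frac{\lambda\,d\varrho(\lambda)}{u_{t-1}\lambda+\sigma^2}\Big)^{-1}-u_{t-1},\qquad
u_t=\cV(\gamma_t),\qquad
\cE_T=\frac{u_T\gamma_{T+1}}{u_T+\gamma_{T+1}} .
\end{equation}
All these numbers are positive. The following routine is the Bayesian form of the method of \cite{MP,RSF}.

\begin{algorithm}\label{alg}
$~$
\begin{enumerate}
\item \underline{Initialization:} Let all entries of $v^0$ equal $\bE W$, and prepare the contrasts
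\[
Y_t=(u_{t-1}+\gamma_t)\,(u_{t-1}AA^\top+\sigma^2I)^{-1}A,\qquad 1\leq t\leq T+1 .
\]
\item \underline{Step $t=1,...,T$:} Applying $f_{\gamma_t}$ to each coordinate, compute
\[
v^t=f_{\gamma_t}\big(v^{t-1}+Y_t^\top(y-Av^{t-1})\big).
\]
\item \underline{Output:} $\displaystyle\widehat w^T=v^T+\frac{u_T}{u_T+\gamma_{T+1}}\,Y_{T+1}^\top(y-Av^T)$.
\end{enumerate}
\end{algorithm}
Under $\INC(\Lambda,\varrho)$ the contrasts have bounded norms, so $\widehat w^T\in\cF(T,K_0)$ for some $K_0$ independent of $n$.

\begin{proposition}\label{prop:upper}
Let $A$ satisfy $\INC(\Lambda,\varrho)$ and let $w$ be as in Section \ref{sec:setup}. Then $\Risk(\widehat w^T)\to\cE_T$ for every fixed $T\geq0$.
\end{proposition}
The proof is given in Appendix \ref{app:upper}.

\section{Limits of performance of $T$-step recovery routines}\label{sec:limits}

\begin{proposition}\label{prop:main}
Let $A$ satisfy $\INC(\Lambda,\varrho)$, let $w$ be as in Section \ref{sec:setup}, and fix $T\geq0$ and $K\geq1$. Every sequence of routines $F\in\cF(T,K)$ with bounded risk satisfies
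\begin{equation}\label{pyth}
\Risk(F)=\cE_T+n^{-1}\bE\|F(y)-\widehat w^T\|^2+o(1).
\end{equation}
In particular, for every fixed $K\geq K_0$,
\[
\lim_{n\to\infty}\ \inf_{F\in\cF(T,K)}\Risk(F)=\cE_T .
\]
\end{proposition}
This is proved in Appendix \ref{app:main}. The limit does not depend on $K$: multiplying the width or the norms of the weights by a constant gains nothing. Relation (\ref{pyth}) also accounts for the observation of \cite{BSR}, since any training procedure that reaches the optimum in $\cF(T,K)$ must return the function computed by Algorithm \ref{alg}, up to $o(1)$ in mean square.

\paragraph{Origin of the bound.} We have to show that $w-\widehat w^T$ is asymptotically orthogonal to every $F\in\cF(T,K)$. Take $\sigma=0$ for simplicity, and let $M=I-Y_t^\top A$, which is then independent of $t$ and has small entries. A suitable integration by parts turns $\bE\ip{w-\widehat w^T}{F}$ into
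\[
\bE\Tr\big(X\,D_T\,M\,D_{T-1}\,M\cdots M\,D_0\big)
\]
plus a small error. Here $D_0,...,D_T$ are centered random diagonal matrices, and $X$ is the transposed Jacobian of $F$, up to deterministic factors. By the chain rule, $X$ is a sum of products of deterministic matrices and at most $T$ random diagonal matrices, one for each layer. Lemma \ref{lem:trace} says that such a product cannot correlate with $T+1$ centered diagonal factors separated by matrices with small entries. The lemma uses only the norms of the deterministic matrices in $X$, which is why these may depend on $A$ in any way.

\paragraph{Role of incoherence.} Condition (\ref{inc}) cannot be dropped. Let $A$ be block diagonal, each block being the $(2d+1)\times n_0$ trigonometric matrix of \cite[Section 5]{JKN} with normalized rows. Then $A$ has orthonormal rows and columns of equal norm. Any $2d$ columns of a block are linearly independent, so a $d$-sparse block of $w$ is a Lipschitz function of $2d+1$ noiseless measurements. Extend this function to a bounded Lipschitz one. It is computed by one layer of the form (\ref{net}), with $K$ depending on $n_0$ but not on $n$. If $(2d+1)/n_0\to\delta$ and $\Pi(\bR\setminus\{0\})<\delta/2$, its risk tends to zero as $n_0\to\infty$, while $\cE_1$ does not.

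\paragraph{Role of the bounds on the routine.} The bound on the width is used only to smooth the functions $\phi_{tj}$. If each of their derivatives of positive order is already bounded uniformly in $j$ and $n$, as for the softplus or $\tanh$ activation, then (\ref{pyth}) holds for arbitrary width. The proof gives no rate of convergence, and we make no claim when $T$ or $K$ grows with $n$.

\section{Error bounds for noiseless recovery of signals with sign restrictions}\label{sec:sparse}

In this section $\sigma=0$ and $A$ satisfies $\INC(\Lambda,\varrho)$. The recursion (\ref{rec}) becomes
\begin{equation}\label{rec0}
\gamma_t=\frac{1-\delta}{\delta}\,u_{t-1},\qquad u_t=\cV(\gamma_t),\qquad \cE_T=(1-\delta)u_T ,
\end{equation}
so the best error depends on $A$ only through $\delta$. For $\epsilon\in(0,1)$ and standard Gaussian $G$, let
\[
\delta_+(\epsilon)=\min_{\theta\geq0}\big\{\epsilon(1+\theta^2)+(1-\epsilon)\,\bE[G-\theta]_+^2\big\},\qquad [a]_+=\max[a,0].
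\]
The curve $\delta=\delta_+(\epsilon)$ is the Donoho--Tanner threshold for $\ell_1$-recovery of a typical nonnegative $\epsilon n$-sparse signal from Gaussian measurements \cite{DT,DMM}.

\begin{corollary}\label{cor:depth}
Let $\sigma=0$, let $A$ satisfy $\INC(\Lambda,\varrho)$, and let $w$ be as in Section \ref{sec:setup}.
\par
{\rm (i)} For fixed $T$ and $K$, every sequence $F\in\cF(T,K)$ satisfies
\[
\liminf_{n\to\infty} n^{-1}\bE\|F(y)-\widehat w^{T+1}\|^2\geq\cE_T-\cE_{T+1}>0 .
\]
\par
{\rm (ii)} $\cE_T\to0$ as $T\to\infty$ if and only if $\mmse(\gamma)<\delta\gamma$ for all $\gamma>0$.
\par
{\rm (iii)} If $\Pi$ is supported on $[0,\infty)$, $\Pi(\{0\})\geq1-\epsilon$ and $\delta>\delta_+=\delta_+(\epsilon)$, then
\[
\cE_T\leq(1-\delta)\Var W\,\Big(\frac{\delta_+(1-\delta)}{\delta(1-\delta_+)}\Big)^T .
\]
\end{corollary}
Item (i) separates depth $T+1$ from depth $T$, for every $T$, within the class of networks (\ref{net}). By item (ii), no such network of bounded depth passes the threshold of Bayesian message passing, whatever preprocessing of $A$ is used. Item (iii) shows that an entrywise verifiable condition guarantees approximate recovery of typical nonnegative signals at sparsity proportional to $m$. This is consistent with the $O(\sqrt m)$ limit of \cite{JKN}, which concerns exact recovery of all sparse signals.

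The lower bound also applies to guarantees which are uniform in the signal. Let $\cX_s$ be the set of vectors in $[0,1]^n$ with at most $s$ nonzero entries.

\begin{corollary}\label{cor:unif}
{\rm (i)} Let $\sigma=0$, let $A$ satisfy $\INC(\Lambda,\varrho)$, and let $s/n\to\epsilon\in(0,\delta)$. For fixed $T$ and $K$, every sequence $F\in\cF(T,K)$ satisfies
\[
\liminf_{n\to\infty}\ \max_{w\in\cX_s}\frac{\|F(Aw)-w\|^2}{s}\geq\frac{(1-\delta)(1-\vartheta)}{4\pi^2}\,\vartheta^T,
\qquad \vartheta=\frac{\epsilon(1-\delta)}{\delta(1-\epsilon)} .
\]
\par
{\rm (ii)} Let $A$ be any matrix such that all principal submatrices of $I-A^\top A$ of order at most $4s$ have norm at most $\kappa$. For every $w\in\cX_s$ and $y=Aw$, the pursuit
\[
v^0=0,\qquad v^t_i=\big[v^{t-1}_i+[A^\top(y-Av^{t-1})]_i-\kappa(2\kappa)^{t-1}\big]_+
\]
satisfies $\|v^T-w\|^2\leq(4\kappa^2)^Ts$.
\end{corollary}
Both corollaries are proved in Appendix \ref{app:cor}. Item (ii) is the usual restricted isometry argument and is included for comparison. Gaussian matrices have $\kappa^2=O(1)(s/m)\ln(en/s)$ with high probability, provided that this quantity is below one \cite[Chapter 9]{FR}. For these matrices and $\delta\leq1/2$, the rate in (i) is therefore sharp up to a factor $O(\ln(en/s))$ per step. In terms of measurements, (i) says that for $2\epsilon\leq\delta\leq1/2$ and fixed $\eta>0$, reaching the error $\eta\sqrt s$ in $T$ steps requires
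\[
m\geq\big(\tfrac12-o(1)\big)\,s\,(4\pi\eta)^{-2/T}.
\]

\appendix

\section{A trace estimate}\label{app:trace}

In the appendices $C$ denotes constants independent of $n$. A {\em bounded matrix} is a deterministic matrix of norm at most $C$. We write $D_h$ for the diagonal matrix with diagonal $h$, $\circ$ for the coordinatewise product, and $\ip XY=\Tr(XY^\top)$ for matrices.

Let $\omega$ be a standard Gaussian vector. A random vector is {\em regular} if it is obtained from $\omega$ by a fixed finite number of operations of two kinds:
\begin{itemize}
\item multiplication by a bounded matrix;
\item passing from $h^1,...,h^d$ to the vector with entries $\phi_j(h^1_j,...,h^d_j)$, where the $\phi_j$ are smooth and each of their derivatives of positive order is bounded uniformly in $j$ and $n$.
\end{itemize}
A {\em gate} is a regular vector $h$ whose entries are bounded by $C$, and $D_h$ is then a {\em gate matrix}. Coordinatewise products of gates are gates. By the chain rule, the Jacobian $\nabla h$ of a regular vector is a sum of a fixed number of products of bounded matrices and gate matrices. In particular, $\|\nabla h\|\leq C$.

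A {\em diagram} is a finite multigraph $\cG$ with a vector $h_a$ at each vertex $a$ and a matrix $X_e$, of matching size, on each edge $e=(a,b)$. Its {\em value} is
\[
\sum_{(i_a)}\ \prod_a h_a(i_a)\prod_{e=(a,b)}X_e(i_a,i_b),
\]
with one summation index for each vertex. The next lemma is a form of the bound of Mingo and Speicher \cite{MS}, and the proof follows their idea.

\begin{lemma}\label{lem:graph}
Let $\cG$ be connected and have no bridge. If the index at one vertex $o$ is fixed and the others are summed, the result is at most $\prod_a\|h_a\|_\infty\prod_e\|X_e\|$ in magnitude.
\end{lemma}
{\bf Proof.} A connected graph without bridges can be grown from $o$ by adding ears. An ear is a path whose inner vertices are new and whose ends, possibly equal, are old. Along this process we build an acyclic directed graph with the same sum.

Each vertex $a$ is replaced by an arc $a^-\to a^+$ carrying $D_{h_a}$. When an ear is added, name its ends $a,b$ so that $a^-$ does not come after $b^-$ in a topological order. Then $a^-$ precedes $b^+$. We route the ear from $a^-$ to $b^+$ through the arcs of its inner vertices, transposing matrices where needed. No directed cycle is created, $o^-$ remains the only source, and $o^+$ remains the only sink.

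Let $e_j$ be the standard basic vectors. To a node with $k\geq1$ incoming and $l\geq1$ outgoing arcs assign the operator $\sum_je_j^{\otimes l}(e_j^{\otimes k})^\top$, which has norm one. Let $i$ be the fixed index. Start with a tensor power of $e_i$ at the source, and apply the operators of the arcs and nodes in topological order, each tensored with identities. The sum in question is the inner product of the result with a tensor power of $e_i$ at the sink. \qed

\begin{lemma}\label{lem:trace}
Let $k\geq0$, and let $D_0,...,D_k$ be $n\times n$ gate matrices with $\sum_i|\bE[D_l]_{ii}|=o(n)$. Let $L_1,...,L_k$ be bounded $n\times n$ matrices with $|L_l|_\infty\to0$. Let the $n\times n$ matrix $X$ be a product of a fixed number of bounded matrices and at most $k$ gate matrices. Then
\[
\bE\Tr(X\,D_0L_1D_1\cdots L_kD_k)=o(n).
\]
\end{lemma}
{\bf Proof.} The nuclear norm of $\bE D_l$ is $o(n)$, so we may subtract it and assume that $\bE D_l=0$. The case $k=0$ is then clear. Let $k\geq1$.

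The trace is the value of a diagram on a cycle $\Gamma$. This cycle has consecutive {\em test vertices} $b_0,...,b_k$ carrying the diagonals of $D_0,...,D_k$, edges $\mathsf e_l=(b_{l-1},b_l)$ carrying $L_l$, and at most $k$ other vertices, which come from $X$. In a graph containing $\Gamma$, call two vertices {\em linked} if they are joined by a path that uses no edge of $\Gamma$. This is an equivalence relation.

\paragraph{Step 1: adding ears.} For smooth Lipschitz functions $\alpha,H$ with $\bE\alpha(\omega)=0$, the Gaussian covariance identity reads
\begin{equation}\label{cov}
\bE[\alpha(\omega)H(\omega)]=\int_0^1\bE\ip{\nabla\alpha(\omega_\beta)}{\nabla H(\omega)}\,d\beta,\qquad
\omega_\beta=\beta\omega+\sqrt{1-\beta^2}\,\omega',
\end{equation}
where $\omega'$ is an independent copy of $\omega$. Pick a test vertex $b$ of degree two. Apply (\ref{cov}) to each term of the value, with $\alpha=h_b(i_b)$ and with $H$ the product of the other factors. The derivative of $H$ falls on the gate at some vertex $a\neq b$, and the factor $h_b(i_b)h_a(i_a)$ is replaced by
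\[
\big[\nabla h_b(\omega_\beta)\,\nabla h_a(\omega)^\top\big](i_b,i_a).
\]
This matrix is a finite sum of products of bounded matrices and gate matrices, relative to the Gaussian vector $(\omega,\omega')$ and with bounds uniform in $\beta$. Thus the expected value becomes an integral of a finite sum of expected values of new diagrams. Each of them has an additional ear from $b$ to $a$, and all-ones vectors at $b$ and $a$. Test vertices that still have degree two keep their original centered gates.

Repeat this until no test vertex has degree two, which takes at most $k+1$ rounds. The number and the sizes of the resulting diagrams, and the bounds on their data, are independent of $n$. Every resulting graph $\cG$ is connected and has no bridge. Moreover,
\begin{quote}
(!) every test vertex is linked to another vertex of $\Gamma$.
\end{quote}
Indeed, if an ear from $b$ ends on $\Gamma$, it links two distinct vertices of $\Gamma$. Otherwise it ends inside an earlier ear, and links $b$ to the test vertex at which that ear began. That vertex is not $b$, since $b$ had degree two.

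\paragraph{Step 2: some graph $\cG-\mathsf e_l$ has no bridge.} Assume the contrary. Then each $\mathsf e_l$ belongs to an edge cut of $\cG$ consisting of two edges. A cycle crosses a cut an even number of times, so the second edge also lies on $\Gamma$. Hence linked vertices lie on the same side of each of these cuts.

We claim that no two test vertices are linked. Otherwise, take linked $b_i,b_j$ with $i<j$ and with $j-i$ minimal. The path $b_i,b_{i+1},...,b_j$ crosses the cut containing $\mathsf e_{i+1}$ an even number of times. So the second edge of this cut is $\mathsf e_l$ with $i+1<l\leq j$, and one side of the cut meets $\Gamma$ exactly in $b_{i+1},...,b_{l-1}$. By (!), $b_{i+1}$ is linked to another vertex of this list, which contradicts minimality.

By the claim and (!), the $k+1$ test vertices are linked to $k+1$ distinct vertices coming from $X$. There are at most $k$ such vertices, a contradiction.

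\paragraph{Step 3: conclusion.} Take $l$ as in Step 2, and fix the index $i$ at $b_{l-1}$. The edge $\mathsf e_l$ now merely multiplies the vector at $b_l$, coordinatewise, by the $i$-th row of $L_l$. Lemma \ref{lem:graph}, applied to the connected graph $\cG-\mathsf e_l$, bounds the remaining sum by $C|L_l|_\infty$. Summing over $i$ gives $Cn|L_l|_\infty=o(n)$. \qed

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

Both propositions follow from the relations
\begin{equation}\label{goal}
(a)\quad\Risk(\widehat w^T)\to\cE_T,\qquad\qquad (b)\quad\bE\ip{w-\widehat w^T}{F(y)}=o(n),
\end{equation}
the second for all sequences $F\in\cF(T,K)$ with $\bE\|F(y)\|^2=O(n)$. Here we prove $(a)$, using Gaussian integration by parts in the manner of Stein's method \cite{NP}.

\paragraph{Reduction to smooth signals.} Let $C_b^\infty$ denote the smooth functions which are bounded together with each of their derivatives. It suffices to prove (\ref{goal}) when $w_i=\psi(g_i)$, where $g$ is standard Gaussian and $\psi\in C_b^\infty$.

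Indeed, we can always write $w_i=\psi_0(g_i)$ with $\psi_0$ bounded and measurable. Let $\psi$ be the convolution of $\psi_0$ with a narrow Gaussian kernel. As the kernel shrinks, $\psi(G)\to\psi_0(G)$ in $L_2$, and all values stay in one bounded interval. For distributions on this interval and $\gamma$ in a compact subset of $(0,\infty)$, the functions $\bE[W|R=r]$ are uniformly bounded and uniformly Lipschitz. They depend continuously on $(\Pi,\gamma)$ at each $r$, and so does $\mmse(\gamma)$.

By induction on $t$, the numbers $u_t,\gamma_t$ converge to their values for $\psi_0$, the contrasts converge in norm uniformly in $n$, and $f_{\gamma_t}(r)/(1+|r|)$ converges uniformly in $r$. All maps involved are $C$-Lipschitz. Hence $w$, $\widehat w^T$ and $F(y)$ change in $L_2$ by an arbitrarily small multiple of $\sqrt n$, uniformly in $n$, and (\ref{goal}) passes to the limit.

\paragraph{Notation.} Let $B=(A^\top A)^{1/2}$ and $O=(AA^\top)^{-1/2}A$. Then $O$ has orthonormal rows and $A=OB$. We may therefore write
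\[
y=Ox,\qquad x=Bw+\sigma g',
\]
where $\omega=(g,g')$ is standard Gaussian in $\bR^{2n}$. Jacobians with respect to $\omega$ are written as pairs of $n\times n$ blocks.

A {\em spectral matrix} is a matrix $h(A^\top A)$ with a fixed continuous function $h$ on $\Lambda$. It is {\em flat} if $\int h\,d\varrho=0$. By (\ref{inc}) and uniform approximation by polynomials, $|L|_\infty\to0$ for every flat $L$. Every spectral matrix is the sum of a multiple of $I$ and a flat matrix.

Let $N_t$ be the spectral matrix of the function $(u_{t-1}+\gamma_t)\sqrt\lambda/(u_{t-1}\lambda+\sigma^2)$. Then $Y_t^\top O=N_t$ and
\begin{equation}\label{N}
N_t(u_{t-1}B^2+\sigma^2I)=(u_{t-1}+\gamma_t)B .
\end{equation}
By (\ref{rec}), the matrix $M_t=I-N_tB$ is flat. Put $\zeta^t=w-v^t$. Algorithm \ref{alg} now reads
\begin{equation}\label{dyn}
z^t=-M_t\zeta^{t-1}+\sigma N_tg',\qquad \zeta^t_i=\zeta_t(g_i,z^t_i),\qquad
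\zeta_t(g,z):=\psi(g)-f_{\gamma_t}(\psi(g)+z),
\end{equation}
with $\zeta_0(g)=\psi(g)-\bE W$. These vectors are regular, and their expected squared norms are $O(n)$. We shall prove the following statement by induction.
\begin{quote}
$(S_t)$: {\sl There is a centered Gaussian vector $(G,Z_1,...,Z_t)$, with $G$ standard and independent of the $Z_l$ and with $\Var Z_l=\gamma_l$, such that for every continuous $h$ of at most quadratic growth
\[
\sum_{i=1}^n\big|\bE h(g_i,z^1_i,...,z^t_i)-\bE h(G,Z_1,...,Z_t)\big|=o(n).
\]}
\end{quote}

Assume $(S_t)$. A {\em local} matrix is a diagonal matrix with entries $h(g_i,z_i^1,...,z_i^t)$, where $h\in C_b^\infty$ is fixed. We denote it by $D_h$, and call it, and $h$, {\em centered} if $\bE h(G,Z_1,...,Z_t)=0$. Centered local matrices satisfy the hypothesis of Lemma \ref{lem:trace}. Let $\cW$ be the linear span, with coefficients independent of $n$, of the words
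\begin{equation}\label{word}
L_0D_1L_1\cdots D_kL_kD,\qquad k\geq0,
\end{equation}
where the $L_l$ are flat, $D_1,...,D_k$ are centered and local, and $D$ is local. Call $U=[U',U'']$ {\em admissible} if $U'\in\cW$ and $U''\in\bR I+\cW$. Then $[0,N]$ is admissible for spectral $N$. Also,
\begin{equation}\label{closure}
L\big([D_p,0]+D_qU\big)\mbox{ is admissible}
\end{equation}
whenever $L$ is flat, $U$ is admissible, $D_p$ and $D_q$ are local, and $q$ is centered.

\begin{lemma}\label{lem:diag}
Assume $(S_t)$, and let $U,\widetilde U$ be admissible. There is a number $c(U,\widetilde U)$ such that for every $n\times n$ gate matrix $\Delta$
\begin{equation}\label{diag}
\bE\ip U{[\Delta,0]}=o(n),\qquad \bE\ip U{\Delta\widetilde U}=c(U,\widetilde U)\,\bE\Tr\Delta+o(n).
\end{equation}
\end{lemma}
{\bf Proof.} We first show that $\bE\Tr(\Delta P)=o(n)$ for each word $P$ of the form (\ref{word}). Absorb its last factor $D$ into $\Delta$. For $k=0$ use $|L_0|_\infty\to0$. For $k\geq2$ use Lemma \ref{lem:trace} with $X=L_k\Delta L_0$. For $k=1$ we may assume $\bE D_1=0$, as before. The Gaussian Poincar\'e inequality then gives
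\[
\bE[L_0D_1L_1]_{ii}^2\leq C\sum_j[L_0]_{ij}^2[L_1]_{ji}^2\leq C|L_0|_\infty^2 .
\]
This proves the first relation.

For the second, it remains to show that $\bE\Tr(\Delta P\widetilde P^\top)=c\,\bE\Tr\Delta+o(n)$ for two words $P,\widetilde P$, with $c$ independent of $\Delta$. We use induction on their total length. The middle factor $D\widetilde D$ of $P\widetilde P^\top$ is a centered local matrix plus a multiple of $I$. The centered part gives a word. In the other part two flat matrices meet, and their product is a flat matrix plus a multiple of $I$. The flat part again gives a word. What remains is a multiple of $P_1\widetilde P_1^\top$, where each of $P_1,\widetilde P_1$ is a shorter word or $I$. This completes the induction. \qed

\medskip
For a random vector $H\in\bR^n$ let $\|H\|_*=\limsup_n(\bE\|H\|^2/n)^{1/2}$. We say that a random $n\times2n$ matrix $V$ {\em represents} a random vector $a$ {\em with error} $\e$ if
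\[
\limsup_n n^{-1}\big|\bE\ip aH-\bE\ip V{\nabla H}\big|\leq\e\|H\|_*
\]
for all regular $H$ with $\|H\|_*<\infty$. In that case $LV$ represents $La$ with error $C\e$, for any bounded $L$. By Gaussian integration by parts, $[0,N]$ represents $Ng'$ with error $0$. For $p,q\in C_b^\infty(\bR^2)$ put
\[
\cD_t(p,q)=gp-\partial_gp+zq-\gamma_t\partial_zq .
\]
Under the law of $(G,Z_t)$ we have
\begin{equation}\label{adj}
\bE[h\,\cD_t(p,q)]=\bE[p\,\partial_gh+\gamma_tq\,\partial_zh]
\end{equation}
for smooth Lipschitz $h$. Below, functions of $(g,z)$ are identified with the vectors of their values at the points $(g_i,z_i^t)$.

\begin{lemma}\label{lem:transfer}
Let $t\geq1$, assume $(S_t)$, and let $\nabla z^t$ be admissible. If an admissible $U$ represents $z^t$ with error $\e$, then $V=[D_p,0]+D_qU$ represents $\cD_t(p,q)$ with error $(\|q\|_\infty+\sqrt{\gamma_t}\|\partial_zq\|_\infty)\e$.
\end{lemma}
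{\bf Proof.} Let $c=c(U,\nabla z^t)$. Testing the representation with $H=z^t$ gives $|c-\gamma_t|\leq\e\sqrt{\gamma_t}$.

First let $H$ be a gate. Integration by parts in each $g_i$ yields
\[
\bE\ip{g\circ p}H=\bE\ip{[D_p,0]}{\nabla H}+\bE\ip{\partial_gp}H+\bE\ip{\nabla z^t}{[D_{H\circ\partial_zp},0]},
\]
and the last term is $o(n)$ by (\ref{diag}). Next, up to an error of at most $\e\|q\|_\infty\|H\|_*n+o(n)$, the quantity $\bE\ip{z^t}{q\circ H}$ equals
\[
\bE\ip U{\nabla(q\circ H)}=\bE\ip{D_qU}{\nabla H}+\bE\ip U{[D_{H\circ\partial_gq},0]}+\bE\ip U{D_{H\circ\partial_zq}\nabla z^t}.
\]
By (\ref{diag}), the last two terms add up to $c\,\bE\ip{\partial_zq}H+o(n)$. Adding the two formulas proves the claim for gates.

For general $H$, let $H^\tau$ be obtained by applying to each entry a bounded smooth function which has derivative in $[0,1]$, is the identity on $[-\tau,\tau]$, and is constant near $\pm\infty$. Then $H^\tau$ is a gate and $\|H^\tau\|\leq\|H\|$. The expected number of indices with $|H_i|>\tau$ is at most $Cn/\tau^2$. Since $\|V\|$ and $\|\nabla H\|$ are bounded, $|\bE\ip V{\nabla H-\nabla H^\tau}|\leq Cn/\tau^2$. For $a=\cD_t(p,q)$ and any $\theta>0$,
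\[
|\bE\ip a{H-H^\tau}|^2\leq Cn\sum_i\bE\big[a_i^2\mathbf 1_{|H_i|>\tau}\big]
\leq Cn\Big(\frac{\theta n}{\tau^2}+\sum_i\bE[a_i^2-\theta]_+\Big).
\]
Divide by $n^2$ and let $n$, $\tau$ and $\theta$ tend to infinity, in this order. By $(S_t)$ the right-hand side tends to zero. \qed

\begin{lemma}\label{lem:se}
For every $t\geq0$ the following holds.
\par
{\rm (i)} $(S_t)$ is true. For $1\leq l\leq t$ the matrix $\nabla z^l$ is admissible, and $z^l$ is represented with error $0$ by an admissible matrix $U_l$.
\par
{\rm (ii)} For continuous $h_1,h_2$ on $\Lambda$,
\[
n^{-1}\bE\|h_1(A^\top A)\zeta^t+h_2(A^\top A)g'\|^2\to\int(u_th_1^2+h_2^2)\,d\varrho .
\]
\end{lemma}
{\bf Proof.} Assertion (i) is trivial for $t=0$. Assuming (i) for $t$, we prove (ii) for $t$ and (i) for $t+1$.

By (\ref{scalar}), $\zeta_t$ and $\partial_z\zeta_t$ have mean zero under the law of $(G,Z_t)$. The usual solution of the Ornstein--Uhlenbeck equation gives $\zeta_t=\cD_t(p,q)$ with
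\[
(p,q)(g,z)=\int_0^1\bE\,(\nabla\zeta_t)\big(\beta(g,z)+\sqrt{1-\beta^2}\,(G,Z_t)\big)\,d\beta .
\]
Here $p,q\in C_b^\infty$ and $q$ is centered. By Lemma \ref{lem:transfer}, $\zeta^t$ is represented with error $0$ by the first of the matrices
\begin{equation}\label{two}
V=[D_p,0]+D_qU_t,\qquad \nabla\zeta^t=[D_{\partial_g\zeta_t},0]+D_{\partial_z\zeta_t}\nabla z^t .
\end{equation}
For $t=0$ there is no variable $z$, the second terms are absent, and the representation is plain integration by parts.

\paragraph{Proof of (ii).} Since $\partial_z\zeta_t$ is centered, (\ref{diag}) and (\ref{two}) give $\bE\ip U{\nabla\zeta^t}=o(n)$ for every admissible $U$. Taking $U=LV$ and $U=[0,N]$, we obtain
\[
\bE\ip{L\zeta^t}{\zeta^t}=o(n)\ \mbox{ for flat }L,\qquad \bE\ip{Ng'}{\zeta^t}=o(n)\ \mbox{ for spectral }N .
\]
Also $\bE\|\zeta^t\|^2/n\to u_t$, by $(S_t)$ and (\ref{scalar}). Expanding the square gives (ii).

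\paragraph{Proof of (i) for $t+1$.} By (\ref{dyn}), (\ref{closure}) and (\ref{two}), the matrices $\nabla z^{t+1}$ and $U_{t+1}=-M_{t+1}V+[0,\sigma N_{t+1}]$ are admissible, and the latter represents $z^{t+1}$ with error $0$. By (ii) and (\ref{rec}),
\[
n^{-1}\bE\|z^{t+1}\|^2\to-u_t+(u_t+\gamma_{t+1})^2\int\frac{\lambda\,d\varrho}{u_t\lambda+\sigma^2}=\gamma_{t+1}.
\]
For $l\leq t+1$, testing with the deterministic vector $H=\bE z^l$ shows that $\|\bE z^l\|^2=o(n)$. The variables $z^l_j-\bE z_j^l$ are $C$-Lipschitz in $\omega$ and so have bounded fourth moments. Hence the squares of the coordinates are uniformly integrable under the averages over $j$ of the laws of $(g_j,z_j^1,...,z_j^{t+1})$.

Fix real $\theta_0,...,\theta_{t+1}$, and let $b_j\in[1,2]$ be deterministic weights which may depend on $n$. For $\beta\in[0,1]$ put
\[
H_j=b_j\exp\Big(\mathrm i\theta_0g_j+\mathrm i\beta\sum_{l=1}^{t+1}\theta_lz^l_j\Big),\qquad \Phi(\beta)=n^{-1}\sum_j\bE H_j .
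\]
The real and imaginary parts of $H$ are gates, and $\nabla H=\mathrm i\theta_0[D_H,0]+\mathrm i\beta\sum_l\theta_lD_H\nabla z^l$. The representations and (\ref{diag}) give
\[
\Phi'(\beta)=\frac{\mathrm i}n\sum_k\theta_k\bE\ip{U_k}{\nabla H}+o(1)=-\beta c(\theta)\Phi(\beta)+o(1),\qquad
c(\theta)=\sum_{k,l\geq1}\theta_k\theta_l\,c(U_k,\nabla z^l).
\]
Only $(S_t)$ is used here, because the local factors of $U_k$ and $\nabla z^l$ do not involve $z^{t+1}$. The error terms are uniformly bounded and tend to zero for each $\beta$. Therefore $\Phi(1)=e^{-c(\theta)/2}\Phi(0)+o(1)$.

By L\'evy's continuity theorem, the mixture of the laws of $(g_j,z_j^1,...,z_j^{t+1})$ with weights proportional to $b_j$ converges to the Gaussian law with characteristic function $e^{-(\theta_0^2+c(\theta))/2}$. This law does not depend on the weights. By uniform integrability, integrals of continuous functions $h$ of quadratic growth converge as well. If $d_j$ is the $j$-th difference in $(S_{t+1})$, we have shown that $\sum_jb_jd_j=o(n)$. The choices $b_j=1$ and $b_j=1+\mathbf 1_{d_j>0}$ give $\sum_j|d_j|=o(n)$. \qed

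\medskip
Now write $u=u_T$, $\gamma=\gamma_{T+1}$ and $N=\frac u{u+\gamma}N_{T+1}$. Then
\begin{equation}\label{resid}
w-\widehat w^T=(I-NB)\zeta^T-\sigma Ng',\qquad N(uB^2+\sigma^2I)=uB .
\end{equation}
By Lemma \ref{lem:se}.ii and (\ref{rec}), $\Risk(\widehat w^T)$ tends to
\[
u-u^2\int\frac{\lambda\,d\varrho}{u\lambda+\sigma^2}=u-\frac{u^2}{u+\gamma}=\cE_T ,
\]
which is (\ref{goal}.$a$). \qed

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

We keep the setting of Appendix \ref{app:upper} and prove (\ref{goal}.$b$). The vector $\zeta^t$ has many representations, and we need one adapted to functions of the observation. This is where the particular form of $f_\gamma$ is used.

\begin{lemma}\label{lem:scalar}
Let $t\geq1$ and $\e>0$. There are $p,q\in C_b^\infty(\bR^2)$ such that
\[
p\psi'+\gamma_tq=u_t,\qquad \bE q=0,\qquad \bE\big[\zeta_t-\cD_t(p,q)\big]^2\leq\e^2,
\]
the expectations being taken under the law of $(G,Z_t)$.
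\end{lemma}
{\bf Proof.} We drop the index $t$ and set $R=\psi(G)+Z$. Since $u+\gamma=1/\cI(\gamma)$,
\[
\chi:=\zeta-\frac u\gamma Z=-\frac{Z+\gamma\ell_\gamma(R)}{\gamma\cI(\gamma)}=-\frac{Z-\bE[Z|R]}{\gamma\cI(\gamma)} .
\]
Thus $\chi$ is orthogonal to all square integrable functions of $R$.

Consider the linear space of the functions $\cD(p,-p\psi'/\gamma)$ with smooth compactly supported $p$. If $\varphi$ is the density of $(G,Z)$, then
\[
\varphi\,\cD(p,-p\psi'/\gamma)=-(\partial_g-\psi'\partial_z)(\varphi p).
\]
So a function $h\in L_2(\varphi)$ orthogonal to this space satisfies $(\partial_g-\psi'\partial_z)h=0$ in the sense of distributions. In the coordinates $g$ and $r=\psi(g)+z$ this equation reads $\partial_gh=0$. Hence $h$ is a function of $R$, and is orthogonal to $\chi$. It follows that $\chi$ lies in the closure of the space.

Take $p_k$ with $\cD(p_k,-p_k\psi'/\gamma)\to\chi$. By (\ref{scalar}), $\bE[Z\zeta]=\gamma\bE\partial_z\zeta=0$, so (\ref{adj}) with $h=z$ gives $\bE[p_k\psi']\to-\bE[Z\chi]=u>0$. After multiplying $p_k$ by factors tending to one, we have $\bE[p_k\psi']=u$. Put $q_k=(u-p_k\psi')/\gamma$. Then $\bE q_k=0$ and $\cD(p_k,q_k)\to\chi+uZ/\gamma=\zeta$. \qed

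\medskip
If $H$ is a smooth function of $x=B\psi(g)+\sigma g'$ with Jacobian $J=\partial H/\partial x$, then $\nabla H=[JBD_{\psi'},\sigma J]$. For $V=[V',V'']$ we therefore have
\begin{equation}\label{bar}
\ip V{\nabla H}=\ip{\overline V}J,\qquad \overline V:=V'D_{\psi'}B+\sigma V'' .
\end{equation}

\begin{lemma}\label{lem:special}
For every $t\geq0$ and $\e>0$, the vector $\zeta^t$ is represented with error $\e$ by a matrix $V_t$ such that $LV_t$ is admissible for all flat $L$, and
\[
\overline{V}_t=(u_tI+Q_t)B,\qquad Q_t=D_tM_tD_{t-1}\cdots M_1D_0,
\]
where $D_0,...,D_t$ are centered local matrices.
\end{lemma}
{\bf Proof.} For $t=0$ take $V_0=[D_p,0]$ from (\ref{two}). Integration by parts gives $\bE[p\psi']=\bE[\psi\zeta_0]=u_0$, so $D_0=D_{p\psi'}-u_0I$ is centered.

Let $t\geq1$. First choose $p,q$ by Lemma \ref{lem:scalar}, with accuracy $\e/2$. Then choose $V_{t-1}$ by the inductive hypothesis, with error $\e'$, and put
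\[
U=-M_tV_{t-1}+[0,\sigma N_t],\qquad V_t=[D_p,0]+D_qU .
\]
The matrix $U$ is admissible and represents $z^t$ with error $C\e'$. If $\e'$ is small enough, Lemma \ref{lem:transfer} shows that $V_t$ represents $\cD_t(p,q)$ with error $\e/2$. By $(S_t)$ and the Cauchy inequality, it represents $\zeta^t$ with error $\e$. The admissibility of $LV_t$ is (\ref{closure}).

By (\ref{N}), $-u_{t-1}M_tB+\sigma^2N_t=\gamma_tB$. Hence $\overline U=(\gamma_tI-M_tQ_{t-1})B$, and
\[
\overline V_t=\big(D_{p\psi'}+\gamma_tD_q-D_qM_tQ_{t-1}\big)B=\big(u_tI-D_qM_tQ_{t-1}\big)B .
\]
This is the required form, with $D_t=-D_q$. \qed

\paragraph{Lemmas \ref{lem:trace} and \ref{lem:special} $\Rightarrow$ Proposition \ref{prop:main}.}
Let $F\in\cF(T,K)$ and $\bE\|F(y)\|^2=O(n)$. Convolve every $\phi_{tj}$ in (\ref{net}) with a Gaussian kernel of width $\eta$. This changes it by at most $C\eta$ and does not increase its Lipschitz constant. The layers have at most $Kn$ entries, so $F(y)$ changes by at most $C\eta\sqrt n$ for all $y$. Since $\eta$ is arbitrary, it suffices to prove (\ref{goal}.$b$) for the smoothed routine.

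We may thus assume that $F$ is regular. View it as a function of $x$, with Jacobian $J$. A term of the chain rule passes through each layer at most once. Hence $J$ is a sum of a fixed number of products of bounded matrices and at most $T$ gate matrices.

Take $V_T$ from Lemma \ref{lem:special}. By (\ref{bar}),
\[
\ip{V_T}{\nabla F}=u_T\Tr(BJ)+\Tr(BJ^\top Q_T).
\]
The matrix $Q_T$ has $T+1$ centered factors separated by flat matrices. By Lemma \ref{lem:trace} with $k=T$, the last term has expectation $o(n)$. The first term does not depend on $\e$, so letting $\e\to0$ we get
\begin{equation}\label{key}
\bE\ip{\zeta^T}F=u_T\,\bE\Tr(BJ)+o(n).
\end{equation}

Let $u$ and $N$ be as in (\ref{resid}). Apply (\ref{key}) to $(I-NB)F$, which also has $T$ layers. Integration by parts gives $\bE\ip{\sigma Ng'}F=\sigma^2\bE\Tr(NJ)$. Therefore
\[
\bE\ip{w-\widehat w^T}F=\bE\Tr\big([uB(I-NB)-\sigma^2N]\,J\big)+o(n).
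\]
The matrix in brackets vanishes by (\ref{resid}). This proves (\ref{goal}.$b$).

Finally,
\[
\|F-w\|^2=\|w-\widehat w^T\|^2+\|F-\widehat w^T\|^2-2\ip{w-\widehat w^T}{F-\widehat w^T}.
\]
Using (\ref{goal}.$a$), and (\ref{goal}.$b$) for both $F$ and $\widehat w^T$, we obtain (\ref{pyth}). The statement about the infimum follows by applying (\ref{pyth}) to a sequence of near-minimizers, since $\widehat w^T\in\cF(T,K)$ for $K\geq K_0$. \qed

\section{Proofs of Corollaries \ref{cor:depth} and \ref{cor:unif}}\label{app:cor}

Throughout, $a=(1-\delta)/\delta$.

\paragraph{Proof of Corollary \ref{cor:depth}.}
(i) The derivative of $\mmse$ with respect to $1/\gamma$ is $-\bE[\Var(W|R)^2]$, see \cite{GWSV}. By (\ref{scalar}),
\[
\frac{d(1/\cV)}{d(1/\gamma)}=\frac{\bE[\Var(W|R)^2]}{(\bE\Var(W|R))^2}-1 .
\]
The positive function $\Var(W|R=r)$ is $\gamma$ times the derivative of the bounded function $\bE[W|R=r]$, so it is not constant. Hence $\cV$ is strictly increasing. Since $R$ is not Gaussian, the Cram\'er--Rao inequality is strict: $\cI(\gamma)>1/(u_0+\gamma)$, that is, $\cV(\gamma)<u_0$. Thus $u_1<u_0$, and by (\ref{rec0}) the sequences $u_T$ and $\cE_T$ are strictly decreasing.

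For the inequality in (i), it suffices to consider subsequences with bounded risk. We have $\cF(T,K)\subset\cF(T+1,K)$. Relation (\ref{pyth}) for $T+1$ and for $T$ gives
\[
\cE_{T+1}+n^{-1}\bE\|F(y)-\widehat w^{T+1}\|^2=\Risk(F)+o(1)\geq\cE_T+o(1).
\]

(ii) We have $\gamma_{t+1}=a\cV(\gamma_t)$ and $\cE_T=\delta\gamma_{T+1}$. By (\ref{scalar}), $a\cV(\gamma)\geq\gamma$ is equivalent to $\mmse(\gamma)\geq\delta\gamma$. If no $\gamma>0$ has this property, the decreasing sequence $\gamma_t$ cannot have a positive limit. If $\gamma_*>0$ has it, then $\gamma_*\leq a\cV(\gamma_*)<au_0=\gamma_1$, and monotonicity of $\cV$ gives $\gamma_t\geq\gamma_*$ for all $t$.

(iii) The estimate $[R-\theta\sqrt\gamma]_+$ has conditional mean squared error $\gamma\bE[G-\theta]_+^2$ when $W=0$, and at most $\gamma(1+\theta^2)$ whenever $W\geq0$. Thus $\mmse(\gamma)\leq\delta_+\gamma$, and $\cV(\gamma)\leq\gamma\delta_+/(1-\delta_+)$. It remains to use (\ref{rec0}). \qed

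\paragraph{Proof of Corollary \ref{cor:unif}.}
(i) Fix $\epsilon'\in(0,\epsilon)$. Let $W=0$ with probability $1-\epsilon'$, and otherwise let $W$ have the density $2\sin^2(\pi r)$ on $[0,1]$. This density has Fisher information $4\pi^2$. Revealing whether $W=0$ can only lower the error, so the van Trees inequality \cite{GLe} and the Cram\'er--Rao inequality give
\[
\mmse(\gamma)\geq\frac{\epsilon'}{1/\gamma+4\pi^2},\qquad u_0\geq\frac{\epsilon'}{4\pi^2}.
\]
With $\vartheta'=a\epsilon'/(1-\epsilon')<1$, relations (\ref{scalar}) and (\ref{rec0}) yield
\[
\frac1{u_t}\leq\frac1{\vartheta'u_{t-1}}+\frac{4\pi^2}{\epsilon'},\qquad\mbox{whence}\qquad
\cE_T\geq\frac{(1-\delta)\epsilon'}{4\pi^2}(1-\vartheta')(\vartheta')^T .
\]
We may restrict ourselves to a subsequence along which the maximum in (i) is bounded. Since $F$ is $C$-Lipschitz, we then have $\|F(Aw)-w\|^2\leq Cn$ on all of $[0,1]^n$. The random signal belongs to $\cX_s$ with probability tending to one. By Proposition \ref{prop:main},
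\[
n^{-1}\max_{w\in\cX_s}\|F(Aw)-w\|^2\geq\Risk(F)-o(1)\geq\cE_T-o(1).
\]
Divide by $s/n$ and let $\epsilon'\uparrow\epsilon$.

(ii) Let $S$ be the support of $w$ and $\rho_t=(2\kappa)^t\sqrt s$. We show by induction that $\|v^t-w\|\leq\rho_t$ and that $v^t$ has at most $s$ nonzero entries outside $S$. This is clear for $t=0$. Put $b=(I-A^\top A)(w-v^{t-1})$ and $\theta=\kappa\rho_{t-1}/\sqrt s$, so that $v^t_i=[w_i-b_i-\theta]_+$. Any $2s$ entries of $b$ have joint Euclidean norm at most $\kappa\rho_{t-1}$. Hence fewer than $s$ entries satisfy $|b_i|>\theta$, which gives the claim on the support. Finally, $|v_i^t-w_i|\leq|b_i|+\theta$ on $S$ and $v^t_i\leq|b_i|$ outside $S$. Therefore $\|v^t-w\|\leq\kappa\rho_{t-1}+\theta\sqrt s=\rho_t$. \qed

\begin{thebibliography}{99}
\bibitem{BSR} M. Borgerding, P. Schniter, S. Rangan. AMP-inspired deep networks for sparse linear inverse problems. {\em IEEE Trans. Signal Process.} 65 (2017).
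\bibitem{CMW} M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. {\em Proc. COLT} (2020).
\bibitem{DMM} D. Donoho, A. Maleki, A. Montanari. Message-passing algorithms for compressed sensing. {\em Proc. Natl. Acad. Sci. USA} 106 (2009).
\bibitem{DT} D. Donoho, J. Tanner. Neighborliness of randomly projected simplices in high dimensions. {\em Proc. Natl. Acad. Sci. USA} 102 (2005).
\bibitem{DLM} R. Dudeja, S. Liu, J. Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. Preprint (2024).
\bibitem{DLS} R. Dudeja, Y. M. Lu, S. Sen. Universality of approximate message passing with semirandom matrices. {\em Ann. Probab.} 51 (2023).
\bibitem{DSL} R. Dudeja, S. Sen, Y. M. Lu. Spectral universality in regularized linear regression with nearly deterministic sensing matrices. {\em IEEE Trans. Inform. Theory} 70 (2024).
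\bibitem{FR} S. Foucart, H. Rauhut. {\em A Mathematical Introduction to Compressive Sensing}. Birkh\"auser (2013).
\bibitem{GLe} R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli} 1 (1995).
\bibitem{GJKP} N. Gorini, C. Jones, D. Kunisky, L. Pesenti. Universality of first-order methods on random and deterministic matrices. Preprint (2026).
\bibitem{GL} K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. {\em Proc. ICML} (2010).
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, S. Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. {\em IEEE Trans. Inform. Theory} 57 (2011).
\bibitem{JKN} A. Juditsky, F. K{\i}l{\i}n\c{c} Karzan, A. Nemirovski. Verifiable conditions of $\ell_1$-recovery for sparse signals with sign restrictions. {\em Math. Program.} 127 (2011).
\bibitem{LCWY} J. Liu, X. Chen, Z. Wang, W. Yin. ALISTA: analytic weights are as good as learned weights in LISTA. {\em Proc. ICLR} (2019).
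\bibitem{MP} J. Ma, L. Ping. Orthogonal AMP. {\em IEEE Access} 5 (2017).
\bibitem{MS} J. Mingo, R. Speicher. Sharp bounds for sums associated to graphs of matrices. {\em J. Funct. Anal.} 262 (2012).
\bibitem{MW} A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. Preprint (2022).
\bibitem{NP} I. Nourdin, G. Peccati. {\em Normal Approximations with Malliavin Calculus}. Cambridge University Press (2012).
\bibitem{RSF} S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. {\em IEEE Trans. Inform. Theory} 65 (2019).
\bibitem{Tak} K. Takeuchi. Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements. {\em IEEE Trans. Inform. Theory} 66 (2020).
\bibitem{WZF} T. Wang, X. Zhong, Z. Fan. Universality of approximate message passing algorithms and tensor networks. {\em Ann. Appl. Probab.} 34 (2024).
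\end{thebibliography}

\end{document}
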